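\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\thetahat}{\hat{\theta}}
\newcommand{\thetatilde}{\tilde{\theta}}
\newcommand{\oracle}{\mathsf{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
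\newtheorem{remark}[theorem]{Remark}

\title{Regret of Randomized Preference Optimization:\\ A Short Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret guarantee of Schlaginhaufen, Ouhamma and Kamgarpour for reinforcement learning from trajectory comparisons. The main difficulty in analyzing their randomized algorithm lies in the rounds where the sampled reward is pessimistic. We show that these rounds need no separate estimate. The algorithm compares each policy with its predecessor. Up to the prediction error on that comparison, the suboptimality never increases, and it is reset to zero with constant probability in every round. Summing this recursion proves their theorem for the same algorithm under the same assumptions, and saves the square root of a logarithm. The proof uses no support functions, no conditioning on optimism, and no Freedman inequality. Both auxiliary lemmas are proved in full. The argument also covers the preference-free and lazy variants of the algorithm.
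\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), an agent infers its objective from comparisons between trajectories \citep{christiano2017deep}. It must find comparisons that reveal the reward while losing little value on the policies it executes. Confidence bonuses achieve this balance \citep{pacchiano2021dueling}, but maximizing a bonus defined on whole trajectories is not an ordinary planning problem.

Randomized exploration needs only ordinary planning: the agent perturbs its reward estimate and optimizes the perturbed reward. \citet{wu2024making} used this approach in linear Markov decision processes (MDPs), comparing each new policy with the preceding one. \citet{sok2025} treated general MDPs with a $d$-dimensional linear reward and an approximate RL oracle. Their main result, Theorem~3.4 of that paper, bounds the regret of the algorithm \texttt{RPO-Regret} over $T$ rounds by
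\begin{equation}\label{eq:original}
    \cO\Big(\sqrt{\kappa d^3T\log(dT/\delta)^3}\Big)
\end{equation}
with probability at least $1-\delta$. Here $\kappa$ is the inverse of the smallest slope of the link function.

The algorithm is easier to state than to analyze, because a sampled reward may underestimate the optimal value. The usual remedy, inherited from linear Thompson sampling, is to charge this shortfall to an action that the learner \emph{could} have played. One then bounds the uncertainty of that action by the expected uncertainty of the learner's own choice, and finally passes from expectations to observed data \citep{agrawal2013thompson,abeille2017linear,janz2024ensemble}. The original proof of \eqref{eq:original} has this form.

Our starting point is that the policy played in the preceding round can take the place of the hypothetical action. The oracle's output is, up to its tolerance, at least as good as that policy for the sampled reward. The preference query measures exactly the difference between the two. Moreover, the true values of these differences telescope over time.

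\paragraph{Contributions}
\begin{itemize}
    \item We prove \eqref{eq:original} from a pathwise recursion between the suboptimalities of consecutive policies. The resulting bound is explicit and has $\log$ in place of $\log^{3/2}$ (Theorem~\ref{thm:regret}). Appendices~\ref{app:regret} and~\ref{app:technical} contain the whole proof. Beyond elementary facts, it relies only on the inequalities of Ville and Azuma--Hoeffding.
    \item We obtain the guarantees for preference-free exploration and lazy updates by small changes to the same argument (Theorems~\ref{thm:explore} and~\ref{thm:lazy}). These are not needed for the main result.
\end{itemize}

\section{Preliminaries}

We work in the model of \citet{sok2025}.

\paragraph{Notation} For a positive definite matrix $A$, let $\norm{x}_A^2=\ip{x}{Ax}$. The logistic function is $\sigma(a)=1/(1+e^{-a})$. As in \eqref{eq:original}, constants in $\cO(\cdot)$ may depend on the parameters $B,L,\gamma,\lambda$ below, while the factor $\kappa$ is displayed.

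\paragraph{Setting} An MDP with discount $\gamma\in(0,1)$ has reward $\ip{\theta^*}{\phi(s,a)}$. The features satisfy $\norm{\phi(s,a)}\le L$, and the unknown parameter $\theta^*$ lies in $\Theta=\{\theta\in\R^d:\norm{\theta}\le B\}$. Nothing is assumed about the dynamics. A trajectory $\tau$ has features $\phi(\tau)=\sum_{h\ge0}\gamma^h\phi(s_h,a_h)$, whose mean under a policy $\pi$ is written $\phi(\pi)$. The value of $\pi$ for a parameter $\theta$ is thus $\ip{\theta}{\phi(\pi)}$. We fix a policy $\pi^*$ that is optimal for $\theta^*$, and set
\[
    D=\frac{2L}{1-\gamma},\qquad \kappa=\max_{|a|\le BD}\frac{1}{\sigma'(a)}.
\]
Any difference of two trajectory or policy features has norm at most $D$.

\paragraph{Interaction protocol} In round $t$, the learner runs two policies $\pi_t,\pi_t'$ and obtains fresh trajectories $\tau_t,\tau_t'$. We write $x_t=\phi(\tau_t)-\phi(\tau_t')$. A query on this pair returns a label $y_t\in\{0,1\}$.

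\begin{assumption}[Bradley--Terry model]\label{ass:bt}
Given all that precedes it, a query on a pair with feature difference $x$ returns $1$ with probability $\sigma(\ip{\theta^*}{x})$.
\end{assumption}

\paragraph{Regret} The suboptimality of a policy and the cumulative regret are
\[
    \mathsf{SubOpt}(\pi)=\ip{\theta^*}{\phi(\pi^*)-\phi(\pi)}\in[0,BD],\qquad
    R(T)=\sum_{t=1}^T\frac{\mathsf{SubOpt}(\pi_t)+\mathsf{SubOpt}(\pi_t')}{2}.
\]

\paragraph{Classical inequalities} We use two martingale inequalities. By Ville's inequality, a nonnegative martingale started at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$ \citep{ville1939}. By the Azuma--Hoeffding inequality, a sum of $T$ martingale differences, each bounded by $b$ in absolute value, is at most $b\sqrt{2T\ell}$ with probability at least $1-e^{-\ell}$ \citep{azuma1967}.

\section{Randomized Preference Optimization Revisited}

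\subsection{Algorithm}

Fix $T\in\mathbb{N}$, $\delta\in(0,1)$ and $\lambda>0$. Put $\varepsilon=1/\sqrt{T}$ and $\delta'=\delta/5$.

\paragraph{Maximum likelihood estimation} The first $t-1$ queries define a loss, an estimate and a design matrix:
\[
    \cL_t(\theta)=-\sum_{k<t}\log\sigma\big((2y_k-1)\ip{\theta}{x_k}\big),\qquad
    \thetahat_t\in\argmin_{\theta\in\Theta}\cL_t(\theta),\qquad
    V_t=\lambda I+\sum_{k<t}x_kx_k^\top,
\]
with $\thetahat_1=0$. The radius $\beta_t$ of \citet{sok2025} is nondecreasing in $t$ and is given by
\[
    \beta_t^2=\kappa\big[\log(1/\delta')+d\log(eN_t)\big]+4\lambda B^2,\qquad N_t=\max\{1,\,2BD(t-1)/d\}.
\]

\begin{lemma}\label{lem:confidence}
For any adaptively chosen queries, with probability at least $1-\delta'$ we have $\norm{\thetahat_t-\theta^*}_{V_t}\le\sqrt2\,\beta_t$ for all $t$.
\end{lemma}

This estimate is essentially due to \citet{lee2024unified}. We prove it in Appendix~\ref{app:confidence}.

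\begin{remark}
The factor $\sqrt2$ accounts for the $1/2$ in Taylor's formula, which is dropped in the proof of Lemma~3.1 of \citet{sok2025}. We keep their radius so that the algorithm is unchanged. Using radii within constant factors of $\beta_t$ would only change the threshold in \eqref{eq:coin} and the final constants.
\end{remark}

\paragraph{RL oracle} Planning is delegated to a possibly randomized subroutine.

\begin{assumption}[PAC-RL oracle]\label{ass:oracle}
Given all that precedes it, a call $\oracle(\theta,\varepsilon,\eta)$ returns a policy $\bar\pi$ that, with probability at least $1-\eta$, satisfies $\ip{\theta}{\phi(\pi)}\le\ip{\theta}{\phi(\bar\pi)}+\varepsilon$ for every policy $\pi$. In that case we say the call \emph{succeeds}.
\end{assumption}

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\texttt{RPO-Regret} of Schlaginhaufen, Ouhamma and Kamgarpour}\label{alg:regret}
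Start from any policy $\pi_0$\;
\For{$t=1,\dots,T$}{
    Draw a fresh $z_t\sim\cN(0,I)$ and set $\thetatilde_t=\thetahat_t+\beta_tV_t^{-1/2}z_t$\;
    Set $\pi_t=\oracle(\thetatilde_t,\varepsilon,\delta'/T)$ and $\pi_t'=\pi_{t-1}$\;
    Run both policies, observe $x_t$, and query $y_t$\;
    Compute $V_{t+1}$ and $\thetahat_{t+1}$\;
}
\end{algorithm}

\subsection{Theoretical result}

The bounds are stated in terms of
\[
    \ell=\log\frac{10}{\delta},\qquad \Lambda=\log\frac{10dT}{\delta},\qquad \rho=1+\frac{D^2}{\lambda},\qquad
    \Gamma=\rho\Big[d\log\Big(1+\frac{TD^2}{d\lambda}\Big)+\ell\Big].
\]

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{ass:bt} and~\ref{ass:oracle} hold. For all $T\in\mathbb{N}$, $\delta\in(0,1)$ and $\lambda>0$, the regret of Algorithm~\ref{alg:regret} obeys
\begin{equation}\label{eq:explicit}
    R(T)\le 13\Big[\beta_T\sqrt{8(dT+\ell)\Gamma}+BD\big(1+\sqrt{2T\ell}\big)+\sqrt{T}\Big]
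\end{equation}
on an event of probability at least $1-\delta$. On that event, $R(T)=\cO\big(\sqrt{\kappa d^3T}\,\Lambda\big)$, and hence \eqref{eq:original} holds.
\end{theorem}

\paragraph{Comparison with prior work} The closest proof is that of \citet{sok2025}, which adapts \citet{abeille2017linear}. It splits the regret into a pessimism term and an estimation term. Most of its work goes into the pessimism term, which does not appear in our proof. The table lists what replaces each of its ingredients.

\begin{center}
\small
\begin{tabular}{@{}p{0.54\textwidth}p{0.39\textwidth}@{}}
\toprule
Original proof & This proof\\
\midrule
Worst parameter in an inflated ellipsoid, expectation conditioned on optimism, and removal of the conditioning & Oracle guarantee tested on $\pi_{t-1}$ and $\pi^*$, then a telescoping sum\\
\addlinespace
Convexity and continuity of a support function, and anti-concentration through subgradients and normal cones & Tail of one standard normal variable\\
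\addlinespace
Truncated elliptical potential lemma, count of rounds with a large norm, and Freedman's inequality in two filtrations & Markov's inequality for a ratio of determinants\\
\bottomrule
\end{tabular}
\end{center}

We know of no other proof of \eqref{eq:original}, but several bandit analyses offer alternative routes. \citet{agrawal2013thompson} divide the actions into saturated and unsaturated ones and show that the latter are played often. \citet{janz2024ensemble} give a master theorem that converts a probability of optimism into a regret bound. \citet{perneczky2026variance} bound the pessimism term by combining a probability of optimism with the Gaussian Poincar\'e and Cantelli inequalities. The recursion below takes the place of these arguments.

Two recent analyses avoid the probability of optimism by changing the sampler, so they do not apply directly to Algorithm~\ref{alg:regret}. \citet{kitamura2026absolute} take the absolute value of the perturbation and obtain the same power of the logarithm as we do. \citet{gopalan2026efficient} freezes the sampling mean in stages and exploits the sampled gain of the played action over the optimal action. We use the sampled gain over the preceding policy.

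Several of our ingredients are borrowed. Testing the Gaussian noise in the direction of the optimum goes back to \citet{agrawal2013thompson}. \citet{wu2024making} point out that the preceding policy is a useful comparator because it is fixed before the noise is drawn and its regret is already counted. The sources of the two auxiliary lemmas are given in Appendix~\ref{app:technical}. What we believe to be new is the recursion and the proof built on it.

\paragraph{Proof idea} Let $r_t=\mathsf{SubOpt}(\pi_t)$ and $m_t=\phi(\pi_t)-\phi(\pi_{t-1})$, and ignore $\varepsilon$ for the moment. The sampled gain $\ip{\thetatilde_t}{m_t}$ is nonnegative, since the oracle could have returned $\pi_{t-1}$. With constant probability, the sample overestimates the advantage of $\pi^*$ over $\pi_{t-1}$. The gain is then at least $r_{t-1}$, since the oracle could have returned $\pi^*$. The true gain is $\ip{\theta^*}{m_t}=r_{t-1}-r_t$. Subtracting and restoring $\varepsilon$, we get
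\begin{equation}\label{eq:recursion}
    r_t\le(1-I_t)\,r_{t-1}+\ip{\thetatilde_t-\theta^*}{m_t}+\varepsilon,
\end{equation}
where $I_t\in\{0,1\}$ is a coin of constant bias, independent of the past. Summing over $t$ leaves only the prediction errors along the queried directions $m_t$, which we bound by Cauchy--Schwarz. Appendix~\ref{app:regret} gives the details.

\section{Two variants with batched queries}

\subsection{Algorithms}

\citet{sok2025} also analyze two algorithms that postpone their queries.

\paragraph{Preference-free exploration} \texttt{RPO-Explore} runs Algorithm~\ref{alg:regret} with $\thetatilde_t=V_t^{-1/2}z_t$. It requests all $T$ labels after the last round and outputs $\hat\pi=\oracle(\thetahat_{T+1},\varepsilon,\delta')$.

\paragraph{Lazy updates} \texttt{LRPO-OD-Regret} has a parameter $C>0$ and stores new pairs, unlabeled, in a buffer. Let $V$ and $\thetahat$ be the design matrix and estimate of the labeled data, initially $\lambda I$ and $0$. Let $W$ be $V$ plus the sum of $xx^\top$ over the buffer. If $\det W>(1+C)\det V$ at the start of a round, the learner performs an update:
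\begin{enumerate}
    \item It selects a multiset of buffered pairs, no larger than the buffer, whose addition to $V$ gives a determinant of at least $\det W$.
    \item It requests a fresh label for each selected copy, recomputes $V$ and $\thetahat$, and empties the buffer.
    \item It replaces the comparator $\pi'$, initially arbitrary, by $\oracle(\thetahat,\varepsilon,\delta'/T)$.
\end{enumerate}
In every round it then sets $\thetatilde_t=\thetahat+\beta_sV^{-1/2}z_t$, where $s$ is the latest update round (initially $1$), and runs $\pi_t=\oracle(\thetatilde_t,\varepsilon,\delta'/T)$ against $\pi_t'=\pi'$. \citet{sok2025} make the selection by greedy D-optimal design. Like their analysis, ours assumes of the selection only the two properties in item~1.

\subsection{Theoretical results}

The next two statements correspond to Theorems~3.5 and~4.1 of \citet{sok2025}, again with the smaller logarithmic factor.

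\begin{theorem}\label{thm:explore}
With probability at least $1-\delta$, the output of \texttt{RPO-Explore} has $\mathsf{SubOpt}(\hat\pi)=\cO\big(\sqrt{\kappa d^3/T}\,\Lambda\big)$.
\end{theorem}

\begin{theorem}\label{thm:lazy}
With probability at least $1-\delta$, the lazy algorithm has $R(T)=\cO\big(\sqrt{(1+C)\kappa d^3T}\,\Lambda\big)$. It performs at most $d\log\big(1+TD^2/(d\lambda)\big)/\log(1+C)$ updates.
\end{theorem}

\paragraph{Proof idea} For Theorem~\ref{thm:explore}, we test the noise in the most uncertain direction instead of the direction of $\pi^*$ (Appendix~\ref{app:explore}). For Theorem~\ref{thm:lazy}, the near-optimality of the comparator for $\thetahat$ takes the place of telescoping (Appendix~\ref{app:lazy}).

\section{Conclusion}

Comparing consecutive policies reduces the analysis of randomized preference optimization to the scalar recursion \eqref{eq:recursion}. The telescoping uses that the set of policy features is the same in every round, so it does not directly cover adversarially changing contexts. The dependence $d^{3/2}$ is also unchanged. Its extra factor $\sqrt d$ enters only when we bound $\ip{z_t}{V_t^{-1/2}m_t}$ by a product of norms, and we leave open whether it is necessary for Algorithm~\ref{alg:regret}.

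\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\begin{proof}
Let $\cF_{t-1}$ be the full history before $z_t$ is drawn, and put
\[
    r_t=\mathsf{SubOpt}(\pi_t),\qquad m_t=\phi(\pi_t)-\phi(\pi_t'),\qquad u_t=\phi(\pi^*)-\phi(\pi_t').
\]
Since $\pi_t'=\pi_{t-1}$, we have $\ip{\theta^*}{u_t}=r_{t-1}$ and $\ip{\theta^*}{m_t}=r_{t-1}-r_t$. Let $v_t$ be the unit vector along $V_t^{-1/2}u_t$, or a fixed unit vector if $u_t=0$, and define
\begin{equation}\label{eq:coin}
    I_t=\mathbf{1}\big\{\ip{z_t}{v_t}\ge\sqrt2\big\}.
\end{equation}
The vector $v_t$ is $\cF_{t-1}$-measurable, so $\E[I_t\mid\cF_{t-1}]=p:=\Pr[\cN(0,1)\ge\sqrt2]>1/13$.

\medskip\noindent
\textit{Step 1 (good events)}: The following hold together with probability at least $1-2\delta'-3e^{-\ell}\ge1-\delta$.
\begin{enumerate}
    \item[(a)] All oracle calls succeed, by a union bound.
    \item[(b)] $\norm{\thetahat_t-\theta^*}_{V_t}\le\sqrt2\,\beta_t$ for all $t$, by Lemma~\ref{lem:confidence}.
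    \item[(c)] $\sum_{t=1}^T(p-I_t)\,r_{t-1}\le BD\sqrt{2T\ell}$, by Azuma--Hoeffding, as $r_{t-1}\in[0,BD]$ is $\cF_{t-1}$-measurable.
    \item[(d)] $\sum_{t=1}^T\norm{z_t}^2\le2dT+4\ell$, by Markov's inequality and $\E\exp\big(\frac14\sum_t\norm{z_t}^2\big)=2^{dT/2}$.
    \item[(e)] $\sum_{t=1}^T\norm{m_t}_{V_t^{-1}}^2\le\Gamma$, by Lemma~\ref{lem:potential}.
\end{enumerate}
Fix an outcome satisfying (a)--(e). The rest of the proof is deterministic.

\medskip\noindent
\textit{Step 2 (one round)}: The oracle guarantee (a), applied to the policies $\pi_t'$ and $\pi^*$, says that
\begin{equation}\label{eq:oracle}
    \max\big\{0,\ip{\thetatilde_t}{u_t}\big\}\le\ip{\thetatilde_t}{m_t}+\varepsilon.
\end{equation}
By (b) and Cauchy--Schwarz,
\[
    \ip{\thetatilde_t-\theta^*}{u_t}
    =\beta_t\ip{z_t}{V_t^{-1/2}u_t}+\ip{\thetahat_t-\theta^*}{u_t}
    \ge\beta_t\norm{u_t}_{V_t^{-1}}\big(\ip{z_t}{v_t}-\sqrt2\big).
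\]
Thus $I_t=1$ implies $\ip{\thetatilde_t}{u_t}\ge\ip{\theta^*}{u_t}$. For either value of $I_t$, \eqref{eq:oracle} therefore gives
\begin{equation}\label{eq:key}
    I_t\ip{\theta^*}{u_t}\le\ip{\thetatilde_t}{m_t}+\varepsilon.
\end{equation}
The left side is $I_tr_{t-1}$, and the right side is $r_{t-1}-r_t+\ip{\thetatilde_t-\theta^*}{m_t}+\varepsilon$. This is the recursion \eqref{eq:recursion}.

\medskip\noindent
\textit{Step 3 (summation)}: We have $R(T)\le r_T+\sum_{t=1}^Tr_{t-1}$. Applying (c) and then summing \eqref{eq:recursion},
\[
    pR(T)\le r_T+\sum_{t=1}^TI_tr_{t-1}+BD\sqrt{2T\ell}
    \le r_0+\sum_{t=1}^T\ip{\thetatilde_t-\theta^*}{m_t}+\sqrt T+BD\sqrt{2T\ell}.
\]
By (b), $\norm{\thetatilde_t-\theta^*}_{V_t}^2\le\beta_T^2(\norm{z_t}+\sqrt2)^2\le\beta_T^2(2\norm{z_t}^2+4)$. Cauchy--Schwarz, (d) and (e) now yield
\begin{equation}\label{eq:cs}
    \sum_{t=1}^T\ip{\thetatilde_t-\theta^*}{m_t}
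    \le\beta_T\Big(\sum_{t=1}^T\big(2\norm{z_t}^2+4\big)\Big)^{1/2}\Big(\sum_{t=1}^T\norm{m_t}_{V_t^{-1}}^2\Big)^{1/2}
    \le\beta_T\sqrt{8(dT+\ell)\Gamma}.
\end{equation}
As $r_0\le BD$, this proves \eqref{eq:explicit}.

Finally, $\beta_T^2=\cO(\kappa d\Lambda)$ and $\Gamma=\cO(d\Lambda)$, so \eqref{eq:explicit} gives the stated rate when $\ell\le T$. When $\ell>T$, the rate follows from $R(T)\le BDT\le BD\sqrt{T\ell}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:explore}}\label{app:explore}

\begin{proof}
Keep $m_t$ as in Appendix~\ref{app:regret}. Let $u_t$ now be the lexicographically first point of largest $V_t^{-1}$-norm in the closure of $\{\phi(\pi)-\phi(\pi_t'):\pi\text{ a policy}\}$, and define $v_t$ and $I_t$ from it as before. Replace (c) by $\sum_t(p-I_t)\le\sqrt{2T\ell}$, and include the final oracle call in (a). The five events hold with probability at least $1-3\delta'-3e^{-\ell}\ge1-\delta$.

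Put $w=\norm{\phi(\pi^*)-\phi(\hat\pi)}_{V_{T+1}^{-1}}\le D/\sqrt\lambda$. By (a) and (b),
\[
    \mathsf{SubOpt}(\hat\pi)\le\ip{\theta^*-\thetahat_{T+1}}{\phi(\pi^*)-\phi(\hat\pi)}+\varepsilon\le\sqrt2\,\beta_{T+1}w+\varepsilon.
\]
The triangle inequality and $V_{T+1}\succeq V_t$ give $w\le2\norm{u_t}_{V_t^{-1}}$. Hence $I_t=1$ implies $\ip{\thetatilde_t}{u_t}\ge\sqrt2\,\norm{u_t}_{V_t^{-1}}\ge w/\sqrt2$. Inequality \eqref{eq:oracle} still holds, because the oracle guarantee covers every policy and passes to limits. Therefore
\[
    I_tw/\sqrt2\le\norm{z_t}\,\norm{m_t}_{V_t^{-1}}+\varepsilon.
\]
Summing and using (c)--(e), we obtain
\[
    pTw\le\sqrt{2(2dT+4\ell)\Gamma}+\sqrt{2T}+D\sqrt{2T\ell/\lambda}.
\]
This gives $w=\cO(d\sqrt{\Lambda/T})$ if $\ell\le T$. If $\ell>T$, the same bound follows from $w\le D/\sqrt\lambda$. It remains to insert $\beta_{T+1}^2=\cO(\kappa d\Lambda)$.
\end{proof}

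\section{Proof of Theorem~\ref{thm:lazy}}\label{app:lazy}

\begin{proof}
Here $V_t$, $\thetahat_t$ and $W_t$ denote the values of $V$, $\thetahat$ and $W$ when $z_t$ is drawn, after any update in round $t$. Set $W_{T+1}=W_T+x_Tx_T^\top$. At most $T$ labels are ever requested, so $\det V_T\le(\tr V_T/d)^d\le(\lambda+TD^2/d)^d$. Each update multiplies $\det V$ by more than $1+C$, which proves the bound on the number of updates.

\medskip\noindent
\textit{Step 1 (good events)}: Define $r_t,m_t,u_t,I_t$ as in Appendix~\ref{app:regret}, and let $r_t'=\ip{\theta^*}{u_t}=\mathsf{SubOpt}(\pi_t')$. Event (a) now covers at most $2T$ calls. Event (b) holds with the radius $\beta_s$ in use, since at most $s-1$ labels are available after an update in round $s$. In (c), we replace $r_{t-1}$ by $r_t'$.

For (e), the update rule ensures $\det W_{t+1}\ge\det(W_t+x_tx_t^\top)$ and $\tr W_{T+1}\le d\lambda+TD^2$, so Remark~\ref{rem:potential} applies to $(W_t)$. The eigenvalues of $V_t^{-1/2}W_tV_t^{-1/2}$ are at least $1$ and have product at most $1+C$. Hence $V_t^{-1}\preceq(1+C)W_t^{-1}$, and (e) holds with $(1+C)\Gamma$. The total failure probability is at most $3\delta'+3e^{-\ell}\le\delta$.

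\medskip\noindent
\textit{Step 2 (summation)}: The comparator satisfies $\ip{\thetahat_t}{m_t}\le\varepsilon$. This also holds before the first update, when $\thetahat_t=0$. The derivation of \eqref{eq:oracle} and \eqref{eq:key} is unchanged, so
\[
    I_tr_t'\le\ip{\thetatilde_t-\thetahat_t}{m_t}+2\varepsilon,\qquad
    r_t-r_t'=-\ip{\theta^*}{m_t}\le\ip{\thetatilde_t-\theta^*}{m_t}+\varepsilon.
\]
As in \eqref{eq:cs}, both $\sum_t\ip{\thetatilde_t-\thetahat_t}{m_t}$ and $\sum_t\ip{\thetatilde_t-\theta^*}{m_t}$ are at most $S=\beta_T\sqrt{8(1+C)(dT+\ell)\Gamma}$. With (c), this gives
\[
    R(T)=\sum_{t=1}^Tr_t'+\frac12\sum_{t=1}^T(r_t-r_t')\le14\big(S+2\sqrt T+BD\sqrt{2T\ell}\big).
\]
The rate follows as at the end of Appendix~\ref{app:regret}.
\end{proof}

\section{Technical results}\label{app:technical}

\subsection{Confidence sequence}\label{app:confidence}

We specialize the likelihood-ratio argument of \citet{lee2024unified} and then pass to an ellipsoid as \citet{sok2025} do. The device of shrinking the parameter set toward a minimizer appears in \citet{blum1999universal} and \citet{foster2018logistic}.

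\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
For fixed $\theta$, the likelihood ratio $\exp(\cL_t(\theta^*)-\cL_t(\theta))$ is a nonnegative martingale started at $1$. So is its average $M_t$ over a uniform $\theta\in\Theta$. By Ville's inequality, with probability at least $1-\delta'$ we have $M_t\le1/\delta'$ for all $t$.

The set $\thetahat_t+(\Theta-\thetahat_t)/N_t$ lies in $\Theta$ and fills a fraction $N_t^{-d}$ of its volume. Its points are within $2B/N_t$ of $\thetahat_t$, and $\cL_t$ is $D(t-1)$-Lipschitz, so $\cL_t\le\cL_t(\thetahat_t)+d$ on this set. Hence $M_t\ge(eN_t)^{-d}\exp(\cL_t(\theta^*)-\cL_t(\thetahat_t))$, which gives the second inequality in
\[
    \frac1{2\kappa}\sum_{k<t}\ip{\theta^*-\thetahat_t}{x_k}^2\le\cL_t(\theta^*)-\cL_t(\thetahat_t)\le\log(1/\delta')+d\log(eN_t).
\]
The first is Taylor's formula at $\thetahat_t$: minimality gives $\ip{\nabla\cL_t(\thetahat_t)}{\theta^*-\thetahat_t}\ge0$, and $\nabla^2\cL_t\succeq\kappa^{-1}\sum_{k<t}x_kx_k^\top$ on $\Theta$. Multiplying by $2\kappa$ and adding $\lambda\norm{\theta^*-\thetahat_t}^2\le4\lambda B^2$ yields $\norm{\theta^*-\thetahat_t}_{V_t}^2\le2\beta_t^2$.
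\end{proof}

\subsection{Elliptical potential bound}

The design matrix is built from the observed differences $x_t$, whereas the regret involves their means $m_t=\phi(\pi_t)-\phi(\pi_t')$. We treat the potential and this noise in one step. To do so, we combine the usual determinant identity \citep{abbasi2011improved} with the standard exponential supermartingale method (see, e.g., \citealp[Appendix~A]{foster2021statistical}).

\begin{lemma}\label{lem:potential}
With probability at least $1-e^{-\ell}$, we have $\sum_{t=1}^T\norm{m_t}_{V_t^{-1}}^2\le\Gamma$.
\end{lemma}

\begin{proof}
Let $\cG_t$ be the full history just before the trajectories of round $t$ are drawn. Then $V_t$ is $\cG_t$-measurable and $\E[x_t\mid\cG_t]=m_t$. Put $q_t=\norm{x_t}_{V_t^{-1}}^2$. Since $\det V_{t+1}=(1+q_t)\det V_t$ and $1+q_t\le\rho$, Jensen's inequality gives
\[
    \E\Big[\frac{\det V_t}{\det V_{t+1}}\Bigm|\cG_t\Big]
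    =\E\Big[1-\frac{q_t}{1+q_t}\Bigm|\cG_t\Big]
    \le1-\frac{\norm{m_t}_{V_t^{-1}}^2}{\rho}
    \le\exp\Big(-\frac{\norm{m_t}_{V_t^{-1}}^2}{\rho}\Big).
\]
By the tower rule, the random variable
\[
    \frac{\det V_1}{\det V_{T+1}}\exp\Big(\frac1\rho\sum_{t=1}^T\norm{m_t}_{V_t^{-1}}^2\Big)
\]
has mean at most $1$. By Markov's inequality, it is at most $e^\ell$ with probability at least $1-e^{-\ell}$. Take logarithms, and use $\det V_1=\lambda^d$ and $\det V_{T+1}\le(\tr V_{T+1}/d)^d\le(\lambda+TD^2/d)^d$.
\end{proof}

\begin{remark}\label{rem:potential}
The same proof applies to any $\cG_t$-measurable matrices $W_t\succeq W_1=\lambda I$ with $\det W_{t+1}\ge\det(W_t+x_tx_t^\top)$ and $\tr W_{T+1}\le d\lambda+TD^2$. The equality in the first display then becomes ``$\le$''. This extension is used only in Appendix~\ref{app:lazy}.
\end{remark}

\end{document}
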